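\documentclass[aps,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}

\title{Weakly interacting Max-Min networks have no latent heat:\\ the random-cluster model with $q$ slightly above one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A link with no bypass carries the whole load. Suppose that it therefore fails $q$ times faster than a link that has one. Can an arbitrarily small excess $q-1$ make a large repairable network collapse abruptly? The steady state of such a network is the random-cluster model, and $q=1$ is the case of independent links. We prove that there is a universal $q_0>1$ such that, for $1\le q\le q_0$, on every finite graph and for all link parameters, the off-diagonal part of the covariance matrix of the link states has operator norm $O(q-1)$. Three consequences follow in this range of $q$. The Max-Min lifetime of a network with $N$ identical links cannot concentrate, about an interior target time, on a scale finer than $N^{-1/2+\delta}$, with $\delta>0$ universal. On $\mathbb{Z}^d$, in every dimension, there is no latent heat and the random-cluster measure is unique, criticality included. And for each fixed link parameter the Glauber dynamics mixes in polynomial time on all graphs. The value of $q_0$ given by the proof is effective, but extremely close to one.
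\end{abstract}

\maketitle

\section{Introduction}

\emph{Reliability theory} relates the lifetime of a system to the lifetimes of its components \cite{BP}. In a network that joins two terminals this relation is a \emph{Max-Min}: a route lasts until its first link fails, and the network lasts until its last route fails. For disjoint routes of equal length, with independent and identically distributed (IID) links, the lifetime is the Max-Min of a random matrix \cite{CT}. Eliazar, Metzler and Reuveni \cite{EMR} showed that a geometric coupling of the matrix dimensions gives a Gumbel limit for all link distributions with a density. They turned this limit into tools for approximating and for designing lifetimes. The design of networks with overlapping routes, still with independent links, goes back to Moore and Shannon \cite{MS}; see also \cite{DZ}.

Links that carry a load are not independent. A simple interaction lets a link fail $q$ times faster when it has no working bypass. Failures then remove bypasses, and the loss of bypasses causes more failures. Before trusting any tool built on independence, one should know whether a weak feedback of this kind can change the behavior of a large network qualitatively.

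If failed links are repaired, the steady state is the \emph{random-cluster model} of Fortuin and Kasteleyn \cite{FK,Gri}. An abrupt collapse is a jump in the density of working links as the repair rate varies, that is, a transition with \emph{latent heat}. On the complete graph the transition is discontinuous exactly when $q>2$ \cite{BGJ}. On $\mathbb{Z}^2$ it is continuous for $1\le q\le4$ \cite{DST} and discontinuous for $q>4$ \cite{DGHMT}. On $\mathbb{Z}^d$ with $d\ge3$ there is latent heat for large $q$ \cite{LMMRS}, and none for the Ising value $q=2$ \cite{ADS,Rao}.

The computational picture has a similar gap. On general graphs the partition function can be approximated in polynomial time for $q\le1$ \cite{ALOV} and for $q=2$ \cite{JS}, where the Glauber dynamics also mixes rapidly \cite{GuJ}. For $q>2$ approximation is \#BIS-hard \cite{GoJ}. The positive results above rely on planarity, on log-concavity, or on identities special to the Ising model. To our knowledge no value $1<q<2$ has been covered, either on $\mathbb{Z}^3$ or on general graphs.

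This paper settles both questions on an interval $1\le q\le q_0$. The results come from a single covariance inequality, which has three features. Firstly, it holds on every finite graph, with no condition on degrees or geometry. Secondly, it holds for all link parameters, and hence at criticality. Thirdly, its constants are universal, so $q_0$ does not depend on the dimension. The price is that $q_0-1$ is very small.

Section \ref{s2} presents the model and the covariance inequality. Section \ref{s3} bounds the precision of the Max-Min, and section \ref{s4} rules out latent heat. Section \ref{s5} treats approximation and design. Section \ref{s6} discusses the method, its sources and its limits, and section \ref{s7} concludes. The proofs are in the Appendix.

\section{\label{s2}Bedrock}

A network is a finite undirected graph $G=(V,E)$ with $N=|E|$ \emph{links}; loops and parallel links are allowed. Its state is $\omega\in\{0,1\}^E$, where $\omega_e=1$ means that link $e$ works, or is \emph{open}. The \emph{clusters} are the connected components of the graph formed by all vertices and the open links, and $k(\omega)$ is their number.

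A failed link $e$ is repaired at rate $x_e=p_e/(1-p_e)$, where $0<p_e<1$. A working link fails at rate $1$ if other working links join its endpoints, and at rate $q\ge1$ otherwise. By detailed balance the steady state is the random-cluster measure
\begin{equation}
\phi_G(\omega)=\frac{1}{Z_G}\,q^{k(\omega)}\prod_{e\in E}x_e^{\omega_e}. \label{FK}
\end{equation}
Given all other links, $e$ is open with probability
\begin{equation}
p_e\ \text{ if it has a bypass},\qquad \frac{p_e}{p_e+q(1-p_e)}\ \text{ if it has none}. \label{cond}
\end{equation}

Let $\Psi_G$ be the matrix with entries $\Cov(\omega_e,\omega_f)$ for $e\ne f$, and with zero diagonal. Its entries are non-negative by the FKG inequality \cite{Gri}. For sets of links $S$ and $T$, possibly overlapping, put
\[
\Psi_G(S,T)=\sum_{e\in S,\ f\in T,\ e\ne f}\Cov(\omega_e,\omega_f).
\]

\begin{proposition}\label{P1}
There are universal constants $q_0\in(1,2]$, $\delta\in(0,1/2)$ and $C$, with $C(q_0-1)\le1/4$, such that the following holds. For every finite graph $G$, all parameters $p_e\in(0,1)$, every $1\le q\le q_0$, and all $S,T\subseteq E$ with $|S|\le|T|$,
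\begin{equation}
\Psi_G(S,T)\le C(q-1)\,|S|^{1/2+\delta}\,|T|^{1/2-\delta}. \label{main}
\end{equation}
Moreover, the operator norm satisfies $\|\Psi_G\|\le C(q-1)$.
\end{proposition}

The proof is in the Appendix. From here on, $q_0$, $\delta$ and $C$ denote these constants.

Eq. (\ref{main}) covers two quite different situations. For $S=T=E$ it says that the covariances add up to $O(N)$, although there are about $N^2$ of them. For $|S|=1$ it limits the correlation between one link and all the rest. We begin with the latter.

\section{\label{s3}Max-Min}

Give all links a common parameter $p$, and fix two distinct terminals. The \emph{reliability} $R(p)$ is the probability that an open path joins them.

Let $F$ be a distribution function and $\bar F=1-F$. The measures (\ref{FK}) can be coupled monotonically in $p$ \cite{Gri95}. Hence there are failure times $\tau_e$ such that, whenever $0<F(t)<1$, the set $\{e:\tau_e>t\}$ has the law (\ref{FK}) with $p=\bar F(t)$. For any such times the lifetime of the network is
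\begin{equation}
\wedge_{\max}=\max_{P}\ \min_{e\in P}\tau_e, \label{maxmin}
\end{equation}
where $P$ runs over the paths between the terminals. For $q=1$ the times may be taken IID with distribution $F$, and disjoint paths of equal length then give the setting of \cite{EMR}.

\begin{proposition}\label{P2}
Let $1\le q\le q_0$. Every network with $N\ge1$ links satisfies
\[
0\le p(1-p)R'(p)\le12C\,N^{1/2-\delta}\qquad(0<p<1).
\]
Consequently, if $t_1<t_2$ and $0<F(t_1)\le F(t_2)<1$, then
\begin{equation}
\Pr(t_1<\wedge_{\max}\le t_2)\le12C\,N^{1/2-\delta}\,
\ln\frac{F(t_2)\bar F(t_1)}{F(t_1)\bar F(t_2)}. \label{spread}
\end{equation}
\end{proposition}

The proof is in the Appendix. For independent links the classical bound on the slope has order $\sqrt N$ \cite{MS}. For interacting links even that bound is not automatic, since the slope can have order $N$ where two phases coexist. Proposition \ref{P2} shows that under weak interaction the slope stays below $\sqrt N$ by a power of $N$.

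\section{\label{s4}Latent heat}

We turn from the connection between two terminals to the network as a whole. Put $y=\ln[p/(1-p)]$. The \emph{pressure} on $\mathbb{Z}^d$ is $\mathcal P(y)=\lim N^{-1}\ln Z_G$, where the limit is taken along growing cubes. A latent heat is a jump of $\mathcal P'$.

\begin{proposition}\label{P3}
Let $1\le q\le q_0$.

(i) For every finite graph, all parameters $p_e\in(0,1)$ and all real $a_e$, the sum $X=\sum_ea_e\omega_e$ satisfies
\[
\Var(X)\le\tfrac12\sum_ea_e^2,\qquad \E\,e^{X-\E X}\le\exp\Big(\tfrac14\sum_ea_e^2\Big).
\]

(ii) For every $d\ge2$ the pressure on $\mathbb{Z}^d$ is differentiable everywhere, and $|\mathcal P'(y)-\mathcal P'(y')|\le|y-y'|/2$. For every $p\in(0,1)$ the free and wired random-cluster measures on $\mathbb{Z}^d$ coincide, so the random-cluster measure is unique.
\end{proposition}

The proof is in the Appendix. By part (i), the number of working links fluctuates by $O(\sqrt N)$ on any network. Part (ii) excludes a divergent specific heat as well as a latent heat.

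\section{\label{s5}Application}

The limit laws of \cite{EMR} serve for approximation and for design. Both uses have counterparts here.

For \emph{approximation}, consider the Glauber dynamics with a common parameter $p$. At each step it picks a uniformly random link and resamples it according to Eq. (\ref{cond}).

\begin{proposition}\label{P4}
Let $1\le q\le q_0$ and $0<p<1$, and put $z=4C(q-1)/[p(1-p)]$. On every graph with $N\ge2$ links the Glauber dynamics has spectral gap at least $N^{-1}(eN)^{-z}$, and mixing time $O(N^{2+z})$ with a constant depending only on $p$. For fixed rational $p$ and $q$ in these ranges, $Z_G$ has a fully polynomial randomized approximation scheme on all graphs.
\end{proposition}

The proof is in the Appendix. In particular, the distribution function of the Max-Min at a given time can be estimated by simulation, to a prescribed additive accuracy, in time polynomial in $N$.

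For \emph{design}, fix a target time $t_*$ with $0<F(t_*)<1$ and $0<F'(t_*)<\infty$. Suppose that $\wedge_{\max}$ must lie within a small tolerance $m$ of $t_*$ with probability at least $1/2$. For $1\le q\le q_0$, Eq. (\ref{spread}) forces
\[
N\ge c\,m^{-2/(1-2\delta)},
\]
where $c>0$ depends only on $F$ and $t_*$. A sample quantile reaches the same tolerance with $O(m^{-2})$ independent components. No network in this range of $q$ can match it.

\section{\label{s6}Discussion}

A small value of $q-1$ does not place the model within reach of the usual perturbative criteria. One failure on a long cycle removes the bypass of every other link of the cycle. So Dobrushin's condition fails on suitable graphs for every $q>1$, and so does the small-Hessian condition of \cite{AJKPV}. Moreover, the unperturbed models include critical percolation in every dimension.

The conclusion really depends on the system being a network. Take $N=2r$ components, of which $r$ are needed, and let failures be $q$ times faster when there is no spare. With repair rate $\sqrt q$, the probability that $j$ components work is proportional to $\binom Nj q^{|j-r|/2}$. For every $q>1$ this law has two macroscopically separated peaks.

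What distinguishes networks is a \emph{pruning} property. Reveal all links except a random fraction $a$. The unrevealed links split into independent blocks. We show that, at a scale $a$ adapted to the graph, only a small multiple of $a^2N$ links remain in large blocks on average. A pair of links stays unrevealed with probability $a^2$, so the sum of covariances contracts under this operation. The revealed links contribute a term quadratic in the covariances. For a suitable norm $\lambda$ this leads to $\lambda\le\text{const}\cdot(q-1+\lambda^2)$, which closes when $q-1$ is small.

The proof borrows several ideas. Bounding the contacts between large clusters by exploring them is due to Aizenman, Kesten and Newman \cite{AKN}. The use of random marks, or a ghost field, follows \cite{AB} and Hutchcroft's two-ghost inequality \cite{Hut}. The renewal structure of pivotal links goes back to Menshikov \cite{Men}, and the stability of arm events under small changes of $p$ to Kesten \cite{Kes}. Shrinkage under random restrictions is a standard method for Boolean formulas \cite{Has}. Quadratic recursions for covariances under conditioning underlie trickle-down theorems and localization schemes \cite{Opp,ALO,CE,AJKPV}. Here these are combined with a second conditioning scheme, which always reveals a link of low influence. It makes the estimates independent of the size of the surrounding graph.

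The results have limits. Proposition \ref{P1} cannot extend to $q=2$, because the specific heat of the planar Ising model diverges \cite{Ons}. We have not tried to optimize $q_0$ or $\delta$, and we prove nothing for $q_0<q<2$. Also, proposition \ref{P3} concerns the energy. It does not assert that the percolation probability vanishes at criticality. That statement was recently obtained for $q=1$ \cite{OAI}, and it is not used here.

\section{\label{s7}Conclusion}

We asked whether weak load sharing can make a network behave qualitatively unlike one with independent links. For the random-cluster interaction with $1\le q\le q_0$, one covariance inequality shows that several basic features of independence survive on every graph. The Max-Min keeps a spread of order at least $N^{-1/2+\delta}$, the density of working links does not jump, and for fixed $p$ the steady state can be sampled in polynomial time. The largest $q_0$ for which the inequality holds remains to be determined.

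\section{Appendix}

A \emph{minor} of a graph is obtained by deleting some links and contracting others; loops and parallel links are retained. Two links belong to the same \emph{block} if they are equal or lie on a common cycle. Two parallel links form a cycle, and a loop is a block by itself. Let $B_M(H)$ be the number of links of $H$ that lie in blocks with at least $M$ links. We use two standard facts.
\begin{itemize}
\item[(B1)] A cycle of a minor lifts to a cycle of the original graph. Hence $B_M$ does not increase on passing to a minor.
\item[(B2)] In a block with at least two links, any two distinct vertices are joined by a simple path through any prescribed link. Indeed, adding a link between the two vertices leaves a single block.
\end{itemize}

\subsection{A general pruning result}

This subsection involves independent links only. Fix $S\subseteq E$, possibly empty. Form a random minor $H_\epsilon$ by keeping all links of $S$ and treating each other link independently: keep it with probability $\epsilon$, contract it with probability $(1-\epsilon)/2$, and delete it otherwise.

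\begin{proposition}\label{P5}
For every $\eta>0$ there are $\epsilon_0>0$ and an integer $M\ge2$ such that, for every graph with $N$ links and every $S\subseteq E$, some $\epsilon\in[\epsilon_0,1/16]$ satisfies
\[
\E B_M(H_\epsilon)\le\eta\,\epsilon^2N+33|S|.
\]
\end{proposition}

\emph{Step 1: pivotal links.} Consider any finite graph whose links are open independently with probability $p\in(0,1/2]$. Fix $\mu>0$, and mark the vertices independently, vertex $v$ with probability $\pi_v\ge1-e^{-\mu\deg v}$. This hypothesis is inherited by subgraphs. Let $\mathcal A$ be the event that the cluster of a given vertex $u$ contains a mark. On $\mathcal A$, let $\Pi_u$ be the number of \emph{pivotal} links, meaning open links whose closure destroys $\mathcal A$. We claim that
\begin{equation}
\E[(1+s)^{\Pi_u};\mathcal A]\le2\Pr(\mathcal A)\qquad(0\le s\le\sqrt\mu/2). \label{piv}
\end{equation}

Explore the cluster of $u$ one link at a time. Inspect each vertex when it is first reached, and stop if it is marked. Let $I$ be the set of tested links. Since $(1-\pi_v)\deg v\le\pi_v/\mu$,
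\[
\E|I|\le\sum_v\Pr(v\text{ is reached})(1-\pi_v)\deg v\le\Pr(\mathcal A)/\mu .
\]
The exploration determines $\mathcal A$, and $\sum_{e\in I}(\omega_e-p)$ is a stopped martingale with variance $p(1-p)\E|I|$. Russo's formula and the Cauchy-Schwarz inequality give
\begin{equation}
\E[\Pi_u;\mathcal A]=\frac1{1-p}\,\E\Big[\mathbf 1_{\mathcal A}\sum_{e\in I}(\omega_e-p)\Big]\le\mu^{-1/2}\Pr(\mathcal A). \label{piv1}
\end{equation}

The pivotal links are ordered along any open path from $u$ to a mark. Count the $j$-element sets of pivotal links by their first element $e$. Condition on $e$ being open, on the cluster $K$ of $u$ with $e$ removed, and on the marks in $K$. For $e$ to be pivotal, $K$ must be unmarked and exactly one endpoint $v$ of $e$ must lie outside $K$. In that case $e$ is pivotal if and only if $v$ is joined to a mark in the graph with $K$ removed. The later pivotal links are exactly those of this new connection event, whose links and marks are unconditioned. By induction on $j$, over all graphs,
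\[
\E\Big[\binom{\Pi_u}{j};\mathcal A\Big]\le\mu^{-(j-1)/2}\,\E[\Pi_u;\mathcal A]\le\mu^{-j/2}\Pr(\mathcal A).
\]
Multiplying by $s^j$ and summing proves Eq. (\ref{piv}).

\emph{Step 2: useful links.} Let $G_0$ be $G$ with $S$ deleted. If it has no links the proposition is trivial, so assume that it has $N_0\ge1$ links. Degrees and clusters now refer to $G_0$. Take
\[
0<b\le1/16,\qquad\mu=100b^2,\qquad b/2\le\epsilon\le b,\qquad p=(1-\epsilon)/2 .
\]
Give each vertex $v$ an independent random mark with probability $1-e^{-\mu\deg v}$. In addition, mark all endpoints of links in $S$. Regard the contracted links as open. The vertices of $H_\epsilon$ are then clusters, and we call a cluster marked if it contains a mark.

A kept link outside $S$ is \emph{useful} if it lies on a simple path of $H_\epsilon$ between two distinct marked vertices. For a link $e=uv$ of $G_0$, let $\mathcal D_e$ be the event that $u$ and $v$ lie in distinct marked clusters of $G_0-e$. Put $Y(p)=\sum_e\Pr_p(\mathcal D_e)$. We claim that
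\begin{equation}
\E[\text{number of useful links}]\le2\epsilon\,Y(p). \label{useful}
\end{equation}

Suppose that $e$ is useful, and shorten its path until no interior vertex is marked. The path then has no link of $S$. Let $P$ be its set of links other than $e$, and let $\omega$ be the set of contracted links. The configuration $\omega\cup P$ belongs to $\mathcal D_e$. In it, every link of $P$ is pivotal for joining $u$ to a mark or for joining $v$ to a mark.

For disjoint sets $\omega$ and $P$ of links of $G_0-e$, the probability that exactly $\omega$ is contracted and that all of $P$ is kept equals
\[
\Pr\nolimits_p(\omega)\Big(\frac{\epsilon}{1-p}\Big)^{|P|}=\Pr\nolimits_p(\omega\cup P)\Big(\frac\epsilon p\Big)^{|P|}.
\]
A union bound over $P$ therefore gives
\[
\Pr(e\text{ is useful})\le\epsilon\,\E_p[(1+\epsilon/p)^{\Pi_u+\Pi_v};\mathcal D_e]
\le\frac\epsilon2\,\E_p[(1+s)^{\Pi_u}+(1+s)^{\Pi_v};\mathcal D_e],
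\]
where $s=(1+\epsilon/p)^2-1\le5\epsilon\le\sqrt\mu/2$. For the first term, condition on the cluster of $v$ and its marks, and apply Eq. (\ref{piv}) in the rest of $G_0-e$. Treat the second term symmetrically. Each contributes at most $\epsilon\Pr_p(\mathcal D_e)$, which proves Eq. (\ref{useful}).

\emph{Step 3: a good scale.} Hold $\mu$ fixed, and let $n(p)$ be the expected number of marked clusters. Opening $e$ lowers their number by one on $\mathcal D_e$ and leaves it unchanged otherwise. Hence $n'(p)=-Y(p)$.

The \emph{volume} of a cluster is the sum of the degrees of its vertices. Choose a root with probability proportional to its degree, and let $Q$ be the volume of its cluster. Put $g(Q)=(1-e^{-\mu Q})/Q\le\min(\mu,1/Q)$. The expected number of clusters containing a random mark is $2N_0\E_pg(Q)$, and the additional marks add at most $2|S|$. So, with $p_b=(1-b)/2$,
\begin{equation}
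n(p_b)-n(1/2)\le2N_0\big[\E_{p_b}g(Q)-\E_{1/2}g(Q)\big]+2|S|. \label{drop}
\end{equation}

Explore the cluster of the root using a sequence of IID bits. The variable $Q\mathbf 1_{\{Q\le r\}}$ is determined by the root and the first $\lfloor r\rfloor$ bits. The likelihood ratio of these bits, at $p_b$ relative to $1/2$, has second moment $(1+b^2)^{\lfloor r\rfloor}$. Thus every function $\psi$ of $Q$ that vanishes for $Q>r$ satisfies
\[
\E_{p_b}\psi-\E_{1/2}\psi\le(e^{b^2r}-1)^{1/2}\,(\E_{1/2}\psi^2)^{1/2}.
\]
Take $A>1$, and split $g$ over the ranges $b^2Q\le1/A$, $1/A<b^2Q\le A$ and $b^2Q>A$. This gives
\begin{equation}
\frac{\E_{p_b}g-\E_{1/2}g}{b^2}\le100(e^{1/A}-1)^{1/2}+100e^{A/2}\Pr\nolimits_{1/2}(1/A<b^2Q\le A)^{1/2}+\frac1A . \label{split}
\end{equation}

Let $b$ run over $2^{-4},\dots,2^{-J}$. Each value of $Q$ lies in the middle range for at most $1+\log_2A$ of these scales. So for one of them the probability in Eq. (\ref{split}) is at most $(1+\log_2A)/(J-3)$. Choose $A$, and then $J$, depending only on $\eta$, so that the right side of Eq. (\ref{split}) is at most $\eta/128$ at this scale $b$.

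As $\epsilon$ runs over $[b/2,b]$, the parameter $p$ covers a subinterval of $[p_b,1/2]$ of length $b/4$. By Eq. (\ref{drop}) and $n'=-Y\le0$, some such $\epsilon$ has $Y(p)\le(4/b)(\eta b^2N/64+2|S|)$. For this $\epsilon$, Eq. (\ref{useful}) gives
\begin{equation}
\E[\text{number of useful links}]\le\tfrac12\eta\,\epsilon^2N+16|S|. \label{few}
\end{equation}

\emph{Step 4: large blocks.} Put $\epsilon_0=2^{-J-1}$. Choose $M\ge2$ so that $2e^{-\mu M/2}\le1/2$ for all $\mu\ge100\cdot4^{-J}$. Condition on which links are kept, contracted and deleted, and consider a block of $H_\epsilon$ with at least $M$ links.

If the block contains a link of $S$, it has two distinct marked vertices. Otherwise, split its vertices into two classes with at least half of its links between them. Each class has volume at least $M/2$, so with probability at least $1/2$ both contain a mark. By (B2), in either case each link of the block outside $S$ is useful with probability at least $1/2$. Hence $\E B_M(H_\epsilon)$ is at most $|S|$ plus twice the bound in Eq. (\ref{few}). This proves proposition \ref{P5}.

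\subsection{Proof of proposition \ref{P1}}

Write $\theta=q-1\in[0,1]$. Until Step 7 all parameters equal $1/2$. Abbreviate $\Cov(\omega_e,\omega_f)$ to $\Cov(e,f)$, and $\Psi(S,\{h\})$ to $\Psi(S,h)$. We use the following properties of the measure (\ref{FK}).
\begin{itemize}
\item[(F1)] Conditioning on some links gives the measure of the minor in which the open ones are contracted and the closed ones deleted. We call this \emph{revealing} them.
\item[(F2)] Different blocks are independent, and each has its own random-cluster law. This is because $|V|-k(\omega)$ is additive over blocks.
\item[(F3)] By Eq. (\ref{cond}), given the states of any other links, a link is open with probability in $[1/(2+\theta),1/2]$. Hence $\Var(\omega_h)\ge1/5$, and $0\le\Cov(e,f)\le\theta$ for $e\ne f$.
\item[(F4)] Since $\omega_h$ takes two values, the law of total covariance reads
\[
\Cov(e,f)=\E[\Cov(e,f\mid\omega_h)]+\frac{\Cov(e,h)\Cov(f,h)}{\Var(\omega_h)} .
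\]
\end{itemize}

\emph{Step 1: pruning with interaction.} Apply proposition \ref{P5} with $\eta=1/800$. Fix the resulting $\epsilon_0$ and $M$, put $a_0=\epsilon_0/2$, and assume $\theta\le\epsilon_0$.

Given $G$ and $S$, let $K_a\subseteq E\setminus S$ contain each link independently with probability $a$, independently of $\omega$. Let $G_a$ be the minor obtained by revealing all links outside $S\cup K_a$. We claim that some $a\in[a_0,1]$ satisfies
\begin{equation}
\E B_M(G_a)\le a^2N/200+33|S|. \label{prune}
\end{equation}

Generate the states in $E\setminus S$ one at a time from IID uniform variables $U_e$, opening $e$ when $U_e$ is at most its conditional probability. By (F3), $U_e\le1/2-\theta/4$ forces $e$ to be open, and $U_e>1/2+\theta/4$ forces it to be closed. Among the links outside $S\cup K_a$, contract or delete only those that are forced in this way. The result has the law of $H_\epsilon$ with
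\[
1-\epsilon=(1-a)(1-\theta/2),
\]
and $G_a$ is a minor of it. Take $\epsilon$ from proposition \ref{P5} and solve for $a$. Then $\epsilon/2\le a\le\epsilon$, and Eq. (\ref{prune}) follows from (B1).

\emph{Step 2: the norms.} Choose $\delta\in(0,1/6)$ so that
\begin{equation}
(100/a_0^2)^{3\delta}\le2. \label{delta}
\end{equation}
For $m,n>0$ define
\[
W(m,n)=\sqrt{mn}\;w\big(\ln(n/m)\big),\qquad w(u)=\frac{e^{-\delta|u|}}{(1+\delta|u|)^2},
\]
and put $W=0$ if an argument vanishes. The function $W$ is symmetric, and $W(m,m)=m$. The slope of $\ln W$ against $\ln n$ lies in $[\frac12-3\delta,\frac12+3\delta]\subset(0,1)$. Hence $W$ increases in each argument, and for $n>0$, $n'\ge0$ and $0<\rho\le1$,
\begin{equation}
W(m,n')\le\max(1,n'/n)\,W(m,n),\qquad W(m,\rho n)\le\rho^{1/2-3\delta}\,W(m,n). \label{scal}
\end{equation}

There is also a constant $D$, depending only on $\delta$, such that
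\begin{equation}
\sum_{j\ge1}\frac{W(m,j)W(n,j)}{j^2}\le D\,W(m,n). \label{conv}
\end{equation}
To see this, put $u_1=\ln(j/m)$, $u_2=\ln(j/n)$ and $u=u_1-u_2$. As $|u_1|+|u_2|\ge|u|$,
\[
w(u_1)w(u_2)\le4w(u)\big[(1+\delta|u_1|)^{-2}+(1+\delta|u_2|)^{-2}\big].
\]
The sum $\sum_jj^{-1}(1+\delta|u_1|)^{-2}$ is bounded uniformly in $m$, since $\sum j^{-1}\le2$ over each unit range of $u_1$. The same holds for $u_2$, and Eq. (\ref{conv}) follows.

Fix an integer $L\ge1$. Define
\[
\lambda=\max\frac{\Psi_G(S,T)}{W(|S|,|T|)},\qquad
\lambda_0=\max\frac{\Psi_G(E,E)}{|E|},\qquad
\lambda_1=\max\frac{\Psi_G(S,E\setminus S)}{W(|S|,|E|)} .
\]
The maxima are over graphs with between $1$ and $L$ links and over non-empty sets $S,T$. Up to isomorphism and isolated vertices there are finitely many such graphs. So $\lambda$ is continuous in $\theta$, and it vanishes at $\theta=0$. All graphs in Steps 2 to 5 have at most $L$ links. The constants $C_1,C_2,\dots$ depend only on $a_0$, $M$ and $D$.

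In any such graph $H$, the $j$-th largest of the numbers $\Psi_H(S,h)$ is at most $\lambda W(|S|,j)/j$. This follows by taking $T$ to be the $j$ links with the largest values. The rearrangement inequality and Eq. (\ref{conv}) then give
\begin{equation}
\sum_h\Psi_H(S,h)\Psi_H(T,h)\le D\lambda^2\,W(|S|,|T|). \label{quad}
\end{equation}

\emph{Step 3: the bound on $\lambda_0$.} Use Step 1 with $S=\emptyset$, and put
\[
\Phi(r)=r^{-2}\,\E\Psi_{G_r}(K_r,K_r)\qquad(0<r\le1).
\]
Then $\Phi(1)=\Psi_G(E,E)$. Conditioning on $e,f\in K_r$ shows that $\Phi(r)=\sum_{e\ne f}c_{ef}(r)$, where $c_{ef}(r)$ is the expected covariance of $e$ and $f$ after revealing all links outside $K_r\cup\{e,f\}$.

The derivative $c_{ef}'(r)$ is the sum, over $h\notin\{e,f\}$, of the expected change caused by leaving $h$ unrevealed. By (F4) this change is $\Cov(e,h)\Cov(f,h)/\Var(\omega_h)$, evaluated in the minor whose links are $K_r\cup\{e,f,h\}$. Three given links all lie in $K_r$ with probability $r^3$. Hence, by (F3) and Eq. (\ref{quad}),
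\[
\Phi'(r)\le5r^{-3}\,\E\sum_{h\in K_r}\Psi_{G_r}(K_r,h)^2\le5r^{-3}D\lambda^2N .
\]

Now take the scale $a$ of Eq. (\ref{prune}), and split $G_a$ into blocks. By (F2), the blocks with at least $M$ links contribute at most $\lambda_0B_M(G_a)$. By (F3), the others contribute at most $\theta MN$. Integrating $\Phi'$ over $[a,1]$ gives
\[
\Psi_G(E,E)\le\big(\lambda_0/200+a_0^{-2}M\theta+5a_0^{-3}D\lambda^2\big)N .
\]
Maximizing over $G$, we obtain
\begin{equation}
\lambda_0\le C_1(\theta+\lambda^2). \label{l0}
\end{equation}

\emph{Step 4: the bound on $\lambda_1$.} Let $|S|=m\ge1$, and put $c_0=a_0^2/6600$. If $m>c_0N$, then $W(m,N)\ge m>c_0N$, and so
\begin{equation}
\Psi_G(S,E\setminus S)\le\lambda_0N\le(\lambda_0/c_0)\,W(m,N). \label{dense}
\end{equation}

Suppose that $m\le c_0N$. Use Step 1 with this set $S$, and now put $\Phi(r)=r^{-1}\E\Psi_{G_r}(S,K_r)$. Then $\Phi(1)=\Psi_G(S,E\setminus S)$. Differentiate as in Step 3, with $e\in S$ and $f,h\notin S$. Only $f$ and $h$ need to lie in $K_r$, so
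\[
\Phi'(r)\le5r^{-2}\,\E\sum_{h\in K_r}\Psi_{G_r}(S,h)\Psi_{G_r}(K_r,h)\le5r^{-2}D\lambda^2\,W(m,N).
\]

At the scale $a$ of Eq. (\ref{prune}), write $B=B_M(G_a)$ and $\rho=a^2/100$. Since $m\le c_0N$, we have $\E B\le\rho N$. Apply the definition of $\lambda_1$ to the subgraph formed by all blocks with at least $M$ links. Each link of $S$ in another block is correlated with fewer than $M$ links. Therefore
\[
\Psi_{G_a}(S,K_a)\le\lambda_1W(m,B)+\theta Mm .
\]
By Eqs. (\ref{scal}) and (\ref{delta}),
\[
\frac{\E W(m,B)}{a}\le\frac{2W(m,\rho N)}{a}\le\frac15\Big(\frac{100}{a^2}\Big)^{3\delta}W(m,N)\le\frac25\,W(m,N).
\]
Using $m\le W(m,N)$ and integrating $\Phi'$ over $[a,1]$, we get
\[
\Psi_G(S,E\setminus S)\le\big(\tfrac25\lambda_1+a_0^{-1}M\theta+5a_0^{-2}D\lambda^2\big)W(m,N).
\]
Together with Eqs. (\ref{dense}) and (\ref{l0}), this gives
\begin{equation}
\lambda_1\le C_2(\theta+\lambda^2). \label{l1}
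\end{equation}

\emph{Step 5: removing the surrounding graph.} Let $1\le m=|S|\le n=|T|$. We reveal the links outside $S\cup T$ one at a time, in an adaptive order. Suppose that the current minor $H$ has a set $O$ of $j\ge1$ such links left. By definition, $\Psi_H(S,O)\le\lambda W(m,j)$ and $\Psi_H(T,O)\le\lambda W(n,j)$. Averaging over $O$, some $h\in O$ satisfies
\[
\frac{\Psi_H(S,h)}{W(m,j)}+\frac{\Psi_H(T,h)}{W(n,j)}\le\frac{2\lambda}j .
\]
Reveal this link. By (F3), (F4) and the inequality of arithmetic and geometric means, the expected decrease of $\Psi(S,T)$ is at most
\[
5\Psi_H(S,h)\Psi_H(T,h)\le5\lambda^2\,W(m,j)W(n,j)/j^2 .
\]
Sum over $j$ using Eq. (\ref{conv}). If $H^*$ is the final minor, whose link set is $S\cup T$, then
\begin{equation}
\Psi_G(S,T)\le\E\Psi_{H^*}(S,T)+5D\lambda^2\,W(m,n). \label{greedy}
\end{equation}

Taking $T=S$ shows that $\Psi(S,S)\le(\lambda_0+5D\lambda^2)m$ in every graph considered, and in particular in $H^*$. Also, $\Psi_{H^*}(S,T\setminus S)\le\lambda_1W(m,2n)\le2\lambda_1W(m,n)$. Since $\Psi(S,T)\le\Psi(S,S)+\Psi(S,T\setminus S)$ and $m\le W(m,n)$, Eq. (\ref{greedy}) gives
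\begin{equation}
\lambda\le\lambda_0+2\lambda_1+10D\lambda^2. \label{l}
\end{equation}

\emph{Step 6: closing the inequality.} Eqs. (\ref{l0}), (\ref{l1}) and (\ref{l}) give
\[
\lambda\le C_3(\theta+\lambda^2)\qquad(0\le\theta\le\epsilon_0),
\]
with $C_3$ independent of $L$. Put $\theta_0=\min\{\epsilon_0,1/(8C_3^2)\}$. For $\theta\le\theta_0$ the inequality excludes the value $\lambda=1/(2C_3)$. As $\lambda$ is continuous in $\theta$ and starts at zero, it stays below this value. Hence $\lambda\le2C_3\theta$. Since $L$ is arbitrary and $W(m,n)\le m^{1/2+\delta}n^{1/2-\delta}$ for $m\le n$, Eq. (\ref{main}) holds when all parameters equal $1/2$.

\emph{Step 7: general parameters.} We use the standard series and parallel reductions \cite{Gri}. Loops are independent of everything else and may be discarded. Replace each link $e$ by a two-terminal graph, a \emph{gadget}, whose links all have weight $x=1$. Let $\omega_e$ indicate that the terminals are joined inside this gadget.

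The number of clusters in the enlarged graph is $k(\omega)$ plus the number of clusters that lie inside a gadget and avoid its terminals. So $\omega$ has the law (\ref{FK}) with certain effective weights $x_e$. Given $\omega$, the gadgets are independent, each with a law that depends only on its own $\omega_e$.

The quantity $1+x$ is multiplicative in parallel, and $1+q/x$ is multiplicative in series. Long paths have arbitrarily small weight, so parallel bundles of paths realize a dense set of weights $x'\in(0,\infty)$. Combine such a bundle with one distinguished link of weight $1$, whose state we call $\sigma_e$.
\begin{itemize}
\item In series, $x_e=x'/(1+q+x')$. Here $\Pr(\sigma_e=1\mid\omega_e=1)=1$ and $\Pr(\sigma_e=1\mid\omega_e=0)=1/(1+q+x')\le1/2$.
\item In parallel, $x_e=1+2x'$. Here $\Pr(\sigma_e=1\mid\omega_e=1)=(1+x')/(1+2x')\ge1/2$ and $\Pr(\sigma_e=1\mid\omega_e=0)=0$.
\end{itemize}
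These weights are dense in $(0,\infty)$. In both cases $\E[\sigma_e\mid\omega]$ is an affine function of $\omega_e$ with slope at least $1/2$. Hence $\Cov(\omega_e,\omega_f)\le4\Cov(\sigma_e,\sigma_f)$ for $e\ne f$. Step 6, applied to the distinguished links, gives Eq. (\ref{main}) with constant $8C_3$ for a dense set of weights. By continuity it holds for all weights.

\emph{Step 8: the operator norm.} The matrix $\Psi_G$ is symmetric with non-negative entries, so it suffices to bound $v^{\mathsf T}\Psi_Gv$ for $v\ge0$. Rank the links by decreasing $v_e$. For $i\ge0$ let $S_i$ hold the ranks in $[2^i,2^{i+1})$, and let $v_i^*$ be the largest entry on $S_i$. For $i\ge1$, every entry on $S_{i-1}$ is at least $v_i^*$. Thus $\sum_i2^i(v_i^*)^2\le3\|v\|^2$, and
\[
v^{\mathsf T}\Psi_Gv\le8C_3\theta\sum_{i,j}2^{-\delta|i-j|}\,(2^{i/2}v_i^*)(2^{j/2}v_j^*)
\le24C_3\theta\,\|v\|^2\sum_{i\in\mathbb Z}2^{-\delta|i|}.
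\]
Put $C=24C_3\sum_{i\in\mathbb Z}2^{-\delta|i|}$ and $q_0=1+\min\{\theta_0,1/(4C)\}$. This proves proposition \ref{P1}.

\subsection{Proof of proposition \ref{P2}}

Let $\chi$ indicate that the terminals are joined, and put $X=\sum_{e\in E}\omega_e$. We may assume that $G$ contains a path between the terminals. Differentiating Eq. (\ref{FK}) gives $p(1-p)R'(p)=\Cov(\chi,X)$, which is non-negative by the FKG inequality.

Let $q>1$. Add a test link $e_0$ between the terminals, with parameter $1/2$, and use a superscript $+$ for the new measure. By Eq. (\ref{cond}),
\[
\Cov^+(\omega_{e_0},X)=\frac{q-1}{2(q+1)}\,\Cov^+(\chi,X).
\]
The new marginal law on $E$ is the old law reweighted by $2$ on $\{\chi=1\}$ and by $1+1/q$ on $\{\chi=0\}$. The conditional laws given $\chi$ are unchanged, and $\Var^+(\chi)\ge(3/4)^2\Var(\chi)$. Under either measure,
\[
\Cov(\chi,X)=\Var(\chi)\big(\E[X\mid\chi=1]-\E[X\mid\chi=0]\big).
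\]
Hence $\Cov(\chi,X)\le2\Cov^+(\chi,X)$. Eq. (\ref{main}), with $S=\{e_0\}$ and $T=E$, now gives $\Cov(\chi,X)\le12CN^{1/2-\delta}$. The case $q=1$ follows by continuity.

Finally, $\Pr(\wedge_{\max}>t)=R(\bar F(t))$. Integrating the bound on $R'$ gives Eq. (\ref{spread}). This proves proposition \ref{P2}.

\subsection{Proof of proposition \ref{P3}}

The Hessian of $\ln Z_G$ in the variables $\ln x_e$ is the covariance matrix of $\omega$. Its norm is at most $1/4+\|\Psi_G\|\le1/2$, for all values of the parameters. This gives the variance bound. Taylor's formula along the segment from $(\ln x_e)$ to $(\ln x_e+a_e)$ gives the exponential bound.

For part (ii) we use two standard facts, valid for $q\ge1$ \cite[Sec.~4.5]{Gri}. The limit defining $\mathcal P$ exists. And $\mathcal P$ is differentiable at $y$ if and only if the free and wired measures coincide at the corresponding $p$, in which case the random-cluster measure is unique.

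By part (i), each function $N^{-1}\ln Z_G$ has second derivative in $[0,1/2]$ with respect to $y$. So both $\mathcal P(y)$ and $y^2/4-\mathcal P(y)$ are convex. It follows that $\mathcal P$ is differentiable and that $\mathcal P'$ is Lipschitz with constant $1/2$. This proves proposition \ref{P3}.

\subsection{Proof of proposition \ref{P4}}

The \emph{influence matrix} of a measure on $\{0,1\}^N$ has zero diagonal, and off-diagonal entries $\Pr(\omega_f=1\mid\omega_e=1)-\Pr(\omega_f=1\mid\omega_e=0)$. Suppose that, under every conditioning that leaves $j+1$ coordinates free, its largest eigenvalue is at most $\kappa_j$. The theorem of Anari, Liu and Oveis Gharan \cite{ALO} states that the Glauber dynamics then has spectral gap at least $N^{-1}\prod_{j=1}^{N-1}(1-\kappa_j/j)$.

In our case each conditioned measure is that of a minor $H$. Its influence matrix is $\Delta^{-1}\Psi_H$, where $\Delta$ is the diagonal matrix of variances. By Eq. (\ref{cond}) and $q\le2$, each variance is at least $p(1-p)/2$, and each entry of the influence matrix lies in $[0,1/4]$. By proposition \ref{P1} we may therefore take $\kappa_j=\min(z/2,j/4)$. Since $1-s\ge e^{-2s}$ on $[0,1/4]$, the gap is at least
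\[
N^{-1}\exp\Big(-z\sum_{j<N}\frac1j\Big)\ge N^{-1}(eN)^{-z}.
\]

The chain is reversible with non-negative spectrum, and every state has probability at least $[p(1-p)/2]^N$. The standard spectral bound \cite{LP} gives total-variation error at most $\epsilon$ after $O\big(N^{1+z}[N+\ln(1/\epsilon)]\big)$ steps.

Finally, enumerate the links as $e_1,\dots,e_N$. Evaluating Eq. (\ref{FK}) at the all-closed state gives
\[
\frac{q^{|V|}}{Z_G}=\prod_{i=1}^N\phi_{G-\{e_1,\dots,e_{i-1}\}}(\omega_{e_i}=0).
\]
Each factor is at least $1-p$. Polynomially many samples therefore estimate each factor to relative accuracy $\epsilon/(4N)$, with failure probability at most $1/(4N)$. The product of the estimates gives the approximation scheme. This proves proposition \ref{P4}.

\begin{thebibliography}{99}
\bibitem{BP} R. E. Barlow and F. Proschan, \emph{Mathematical Theory of Reliability} (Wiley, 1965).
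\bibitem{CT} H. Chernoff and H. Teicher, Trans. Amer. Math. Soc. \textbf{116}, 474 (1965).
\bibitem{EMR} I. Eliazar, R. Metzler and S. Reuveni, \emph{Poisson-process limit-laws yield Gumbel Max-Min and Min-Max}, arXiv:1808.08991.
\bibitem{MS} E. F. Moore and C. E. Shannon, J. Franklin Inst. \textbf{262}, 191 and 281 (1956).
\bibitem{DZ} M. Dubiner and U. Zwick, \emph{Amplification and percolation}, Proc. FOCS (1992).
\bibitem{FK} C. M. Fortuin and P. W. Kasteleyn, Physica \textbf{57}, 536 (1972).
\bibitem{Gri} G. Grimmett, \emph{The Random-Cluster Model} (Springer, 2006).
\bibitem{BGJ} B. Bollob\'as, G. Grimmett and S. Janson, Probab. Theory Relat. Fields \textbf{104}, 283 (1996).
\bibitem{DST} H. Duminil-Copin, V. Sidoravicius and V. Tassion, Commun. Math. Phys. \textbf{349}, 47 (2017).
\bibitem{DGHMT} H. Duminil-Copin, M. Gagnebin, M. Harel, I. Manolescu and V. Tassion, Ann. Sci. \'Ec. Norm. Sup\'er. \textbf{54}, 1363 (2021).
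\bibitem{LMMRS} L. Laanait, A. Messager, S. Miracle-Sol\'e, J. Ruiz and S. Shlosman, Commun. Math. Phys. \textbf{140}, 81 (1991).
\bibitem{ADS} M. Aizenman, H. Duminil-Copin and V. Sidoravicius, Commun. Math. Phys. \textbf{334}, 719 (2015).
\bibitem{Rao} A. Raoufi, Ann. Probab. \textbf{48}, 760 (2020).
\bibitem{ALOV} N. Anari, K. Liu, S. Oveis Gharan and C. Vinzant, \emph{Log-concave polynomials II}, Proc. STOC (2019).
\bibitem{JS} M. Jerrum and A. Sinclair, SIAM J. Comput. \textbf{22}, 1087 (1993).
\bibitem{GuJ} H. Guo and M. Jerrum, Ann. Appl. Probab. \textbf{28}, 1292 (2018).
\bibitem{GoJ} L. A. Goldberg and M. Jerrum, J. ACM \textbf{59}, article 25 (2012).
\bibitem{Gri95} G. Grimmett, Ann. Probab. \textbf{23}, 1461 (1995).
\bibitem{AJKPV} N. Anari, V. Jain, F. Koehler, H. T. Pham and T.-D. Vuong, \emph{Universality of spectral independence with applications to fast mixing in spin glasses}, Proc. SODA (2024).
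\bibitem{AKN} M. Aizenman, H. Kesten and C. M. Newman, Commun. Math. Phys. \textbf{111}, 505 (1987).
\bibitem{AB} M. Aizenman and D. J. Barsky, Commun. Math. Phys. \textbf{108}, 489 (1987).
\bibitem{Hut} T. Hutchcroft, \emph{Locality of the critical probability for transitive graphs of exponential growth}, arXiv:1808.08940.
\bibitem{Men} M. V. Menshikov, Soviet Math. Dokl. \textbf{33}, 856 (1986).
\bibitem{Kes} H. Kesten, Commun. Math. Phys. \textbf{109}, 109 (1987).
\bibitem{Has} J. H{\aa}stad, SIAM J. Comput. \textbf{27}, 48 (1998).
\bibitem{Opp} I. Oppenheim, Discrete Comput. Geom. \textbf{59}, 293 (2018).
\bibitem{ALO} N. Anari, K. Liu and S. Oveis Gharan, \emph{Spectral independence in high-dimensional expanders and applications to the hardcore model}, Proc. FOCS (2020).
\bibitem{CE} Y. Chen and R. Eldan, \emph{Localization schemes: a framework for proving mixing bounds for Markov chains}, Proc. FOCS (2022).
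\bibitem{Ons} L. Onsager, Phys. Rev. \textbf{65}, 117 (1944).
\bibitem{OAI} OpenAI, \emph{No percolation at criticality on quasi-transitive graphs}, preprint (2026); see also \emph{A new proof for $\theta(p_c)=0$}, arXiv:2612.32129.
\bibitem{LP} D. A. Levin and Y. Peres, \emph{Markov Chains and Mixing Times}, 2nd ed. (AMS, 2017).
\end{thebibliography}

\end{document}
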